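\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{leftmargin=*,itemsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{construction}{Construction}

\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\corr}{\mathsf{corr}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\dk}{\mathsf{dk}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\out}{\mathit{out}}
\newcommand{\iO}{i\mathcal{O}}
\newcommand{\adv}{\mathcal{A}}
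\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Model}{\mathbf{Model}}
\newcommand{\RR}{\mathbf{RandRecover}}
\newcommand{\Setup}{\mathbf{Setup}}
\newcommand{\Issue}{\mathbf{Issue}}
\newcommand{\Generate}{\mathbf{Generate}}
\newcommand{\Detect}{\mathbf{Detect}}
\newcommand{\Encode}{\mathbf{Encode}}
\newcommand{\Decode}{\mathbf{Decode}}
\newcommand{\Gen}{\mathbf{Gen}}
\newcommand{\Enc}{\mathbf{Enc}}
\newcommand{\List}{\mathbf{List}}
\newcommand{\Key}{\mathbf{Key}}
\newcommand{\Sign}{\mathbf{Sign}}
\newcommand{\PRG}{\mathbf{PRG}}
\newcommand{\CPRC}{\mathbf{CPRC}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Null}{\mathsf{Null}}

\title{\textbf{Constrained Pseudorandom Codes:\\ Undetectable Watermarking for Arbitrary Policies\\ and Malicious Detectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

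\begin{document}
\maketitle

\begin{abstract}
Attribute-based watermarking, introduced by Huang, Lee, Raffel, and Tang, lets a model provider issue detection keys that work only on outputs satisfying a policy. Their guarantees cover one key at a time, require a classifier whose label almost never changes under resampling or editing, and give no protection against a detector acting inside its own scope.

We remove all three restrictions, for outputs that are polynomially longer than their prompts. A policy may be any circuit on the prompt and the generated text, and generation makes one call to the model. Given an edited text, a key returns exactly the generated outputs that satisfy its policy and lie within a fixed constant relative Hamming distance. No efficient coalition of key holders, authorized or not, can find an exception. Outputs outside the coalition's policies remain undetectable. The scheme rests on a new primitive, the \emph{constrained pseudorandom code}, which we construct for all circuits, unbounded collusions, the binary alphabet, and every constant radius below $1/2$. We assume sub-exponential hardness of learning parity with noise and sub-exponentially secure indistinguishability obfuscation. The main step shows that obfuscation hides the inputs on which a decoder with one-sided error fails, even when there are exponentially many of them.
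\end{abstract}

\section{Introduction}

A watermark on AI-generated content is useful to the people who can detect it: editors, instructors, platforms, and auditors. A provider must therefore hand detection keys to parties that it does not fully trust. What such a party can do with its key is a basic security question.

Undetectable watermarks~\cite{CGZ24} leave the model's outputs computationally unchanged to anyone without the key. Pseudorandom codes (PRCs) make them robust to a constant rate of errors, assuming hardness of learning parity with noise (LPN)~\cite{CG24}. Later PRCs withstand attackers with a decoding oracle~\cite{AACDG25,DJKRW26}, but the LPN-based decoder can be fooled with $o(n)$ errors by anyone who reads its key~\cite{AACDG25}. Christ, Golowich, Gunn, Moitra, and Wichs~\cite{CGGMW25} obtain robustness against key holders, even unbounded ones, from their permuted codes conjecture. Lin, Shahabi, and Song~\cite{LSS26}, building on~\cite{CG24,FGJ23}, make watermarks unforgeable and recover the original text. Their instantiations tolerate a constant error rate when the verification key is secret, and a subconstant rate when it is public. None of these works restricts a key by a policy on the content.

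Huang, Lee, Raffel, and Tang~\cite{HLRT26} proposed such restrictions. In their scheme, a classifier labels a draft output, and a constrained pseudorandom function turns the label into a PRC key. The detector classifies the text it receives and derives the same key if its policy allows. Their example is a conference in which each area chair may test only submissions in one area. The example also shows what their theorem leaves open.

\begin{itemize}
\item \textbf{Unstable attributes.} The draft, the final output, and any slightly edited copy must receive the same label, except with negligible probability. A submission on the border of two areas violates this. So does a prompt that lets the model choose the topic.
\item \textbf{Collusion.} The security games issue one key. Several chairs may pool theirs.
\item \textbf{Misuse within scope.} Robustness and soundness are claimed only outside the attacker's policy. Nothing stops a chair from erasing the watermark on a submission in the chair's own area, or from planting one on a human-written submission.
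\end{itemize}

Ideally, a key would act like a trusted party that keeps a log of all generations. Shown a text, this party reports the nearby logged outputs that the policy covers, and says nothing about the others. We construct keys with this behavior. They work offline, and the scheme keeps no log.

Technically, there are two obstacles. The first is that a detector must correct errors before it can check a policy, yet successful error correction already reveals the watermark. Placing an attribute-based ciphertext inside a PRC therefore fails. One can obfuscate the decoder, but indistinguishability obfuscation (iO) only compares circuits that agree on \emph{every} input, and the LPN-based decoder errs on a set of inputs that depends on its secret parity checks. We observe that an errorless decoder of polynomial size exists, although we cannot sample it efficiently. We then prove that the two decoders are indistinguishable once obfuscated. The errorless decoder can ignore any one block of a codeword, and this lets us apply LPN to one block at a time.

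The second obstacle is circular: the policy depends on the output, which depends on the codeword that is supposed to enforce the policy. We allow constraints that read the codeword itself. The codeword carries the encrypted prompt, and the key reruns the model and applies the policy to the \emph{original} output. Editing a text can then move it neither into scope nor out of scope. The paper contributes the following.

\begin{itemize}
\item \textbf{Constrained pseudorandom codes for all circuits.} We define and construct binary PRCs with constrained decoding keys, for every constant radius below $1/2$ and any polynomial number of adaptively chosen keys (Theorem~\ref{thm:cprc}).
\item \textbf{Watermarking for arbitrary policies and malicious detectors.} We obtain robustness and unforgeability against authorized key holders, undetectability outside their policies, and prompt privacy (Theorem~\ref{thm:main}). Any efficient classifier can be used, with no consistency or robustness requirement.
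\item \textbf{An LPN-based decoder that can be published.} Even the all-accepting policy gives something that is, to our knowledge, new from LPN and iO: a PRC that is robust up to radius $1/2-\eps$ against efficient adversaries who hold the decoding key. The tool is a general lemma on obfuscating algorithms with one-sided error (Lemma~\ref{lem:hide}).
\end{itemize}

Several ingredients come from earlier work. Our base code adapts that of~\cite{CG24}. The resampling of its checks, the formula for their bias, and the use of re-encoding follow~\cite{AACDG25}. Dropping one block at a time is a form of the Naor--Yung two-key argument~\cite{NY90}. The message format and the puncturing steps follow Sahai and Waters~\cite{SW14}. Lemma~\ref{lem:hide} borrows from the use of list recovery against product sets in~\cite{HLR21} and from compute-and-compare obfuscation~\cite{WZ17}. Exact detection is a policy-scoped form of the robust and unforgeable recovery of~\cite{LSS26}.

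In sum, delegated detection needs neither a well-behaved classifier nor honest detectors. Compared with~\cite{HLRT26}, the price is obfuscation and a bound on prompt length, so this is a feasibility result. Section~\ref{sec:limits} discusses both costs.

\section{Preliminary}

The security parameter is $\kappa$, and all statements concern sufficiently large $\kappa$. Efficient adversaries are non-uniform circuits of polynomial size. Constants are rational and logarithms are binary. We write $\dist$ for relative Hamming distance and set $\corr(u,v)=1-2\dist(u,v)$ for binary strings. Once $\eps$ is fixed, $u\sim v$ means $\dist(u,v)\le 1/2-\eps$. Circuits that output sets do so in a canonical format.

\subsection{Generative AI Models}

\begin{definition}\label{def:model}
A \emph{model} is a polynomial-size circuit $\Model(\pi;r)\in\Sigma^n$ that takes a prompt $\pi\in\zo^L$ and at least $n$ random bits $r$. It has \emph{recovery margin} $\gamma$ on a set of prompts $\Pi$ if there is an efficient deterministic map $\RR:\Sigma^n\to\zo^n$ that does not increase distances and satisfies
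\[
\max_{\pi\in\Pi}\ \Pr_r\big[\dist(\RR(\Model(\pi;r)),r_{[1:n]})>1/2-\gamma\big]=\negl(\kappa).
\]
\end{definition}

This plays the role of randomness recovery in~\cite{HLRT26}, with $\Pi$ the high-entropy prompts. It adds a Lipschitz condition but asks only for a constant advantage over guessing. For example, if the next binary token has probability $p_i$ of being $1$, the sampler of~\cite{CG24} outputs $1$ with probability $p_i-(-1)^{r_i}\min(p_i,1-p_i)$. The token then equals $r_i$ with probability $1/2+\min(p_i,1-p_i)$. By Azuma's inequality, the identity map gives margin $\gamma$ whenever the average of $\min(p_i,1-p_i)$ is at least $2\gamma$ with overwhelming probability.

\subsection{Learning Parity with Noise (LPN)}

We use the $2^{O(\sqrt d)}$-hardness of LPN, as in~\cite{CG24}, at every constant noise rate.

\begin{assumption}\label{ass:lpn}
For all constants $\eta\in(0,1/2)$ and $C>0$, all large $d$, and all $N\le 2^{C\sqrt d}$, no circuit of size $2^{C\sqrt d}$ distinguishes $(G,Gs+e)$ from $(G,u)$ with advantage $2^{-C\sqrt d}$. Here $G\in\F_2^{N\times d}$, $s$, and $u$ are uniform, and $e\gets\mathrm{Ber}(\eta)^N$.
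\end{assumption}

For $d=\Theta(\log^2\kappa)$ and $N=\poly(\kappa)$, efficient adversaries thus have negligible advantage.

\subsection{Indistinguishability Obfuscation (iO)}

\begin{assumption}\label{ass:io}
There are a constant $c>0$ and an efficient randomized compiler $\iO$ that always preserves the function computed by a circuit, such that efficient adversaries distinguish the obfuscations of two equivalent circuits of equal polynomial size with advantage at most $2^{-\kappa^c}$.
\end{assumption}

See~\cite{JLS21} for a construction of iO from well-studied assumptions. By raising its security parameter, we can make the advantage at most $2^{-\lambda}$ for any prescribed polynomial $\lambda$. Appendix~\ref{app:defs} states the other standard tools that we use. They need no further assumption.

\section{Watermarking for Arbitrary Policies: Definition and Construction}

A \emph{policy} is a circuit $f(\pi,\out)\in\zo$, and it \emph{covers} the pairs on which it outputs $1$. The policies of~\cite{HLRT26} are those of the form $g(\mathbf{Classifier}(\out))$. Metadata, such as a course identifier or a date, can be placed in a part of the prompt that the model ignores.

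\begin{definition}
A watermarking scheme for arbitrary policies has four efficient algorithms.
\begin{itemize}
\item $\Setup(1^\kappa)\to\msk$ samples a master key.
\item $\Issue(\msk,f)\to\dk_f$ produces a detection key for the policy $f$.
\item $\Generate(\msk,\pi)\to\out$ produces a watermarked output.
\item $\Detect(\dk_f,y)$ deterministically returns a set of outputs. The text $y\in\Sigma^n$ is declared watermarked if this set is nonempty.
\end{itemize}
Master detection is detection with a key for the policy $f\equiv1$.
\end{definition}

The first requirement takes the place of consistency, robustness, and soundness. It puts no restriction on the keys held by the adversary.

\begin{definition}[Exact Detection]\label{def:exact}
An adversary queries $\Issue$ and $\Generate$ adaptively, and then selects an issued key $\dk_f$ and a text $y$. Let $\cS$ contain the generated pairs $(\pi,\out)$, let $\cS_\Pi$ contain those with $\pi\in\Pi$, and put
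\[
I(\cS)=\{\out:(\pi,\out)\in\cS,\ f(\pi,\out)=1,\ \dist(y,\out)\le\delta\}.
\]
The scheme has \emph{$\delta$-exact detection} on $\Pi$ if, for every efficient adversary, with probability $1-\negl(\kappa)$,
\[
I(\cS_\Pi)\subseteq\Detect(\dk_f,y)\subseteq I(\cS).
\]
\end{definition}

The undetectability experiment of~\cite{HLRT26} replaces a covered sample with a fresh watermarked one. That is appropriate when the prompt determines the scope. Otherwise it changes the probability of a covered answer from $p$ to about $p^2$. We withhold covered samples instead, and let the adversary call $\Generate$ itself.

\begin{definition}[Undetectability]\label{def:undet}
In experiment $b\in\zo$, the adversary may adaptively query $\Issue$, $\Generate$, and a challenge oracle. On input $\pi$, this oracle samples $\out\gets\Generate(\msk,\pi)$ if $b=0$ and $\out\gets\Model(\pi)$ if $b=1$. It returns $\bot$ if an issued policy covers $(\pi,\out)$, and returns $\out$ otherwise. $\Issue$ refuses policies that cover a previously returned challenge. The scheme is \emph{undetectable} if the two experiments are computationally indistinguishable.
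\end{definition}

Our watermark carries the prompt, so we must also limit what authorized detectors learn about it. They learn no more than follows from the output, its first $n$ coins, and their policies' verdicts.

\begin{definition}[Prompt Privacy]\label{def:priv}
Fix $\pi^*$ before setup. In the real experiment, the adversary receives $\Generate(\msk,\pi^*)$ and queries $\Issue$ and $\Generate$ freely. In the ideal experiment, a simulator that does not know $\pi^*$ picks $c^*\in\zo^n$. Both parties receive $\out^*=\Model(\pi^*;c^*\|r)$ for uniform $r$. The simulator answers all queries, and is told $f(\pi^*,\out^*)$ for each requested $f$. We require one efficient simulator that makes the experiments computationally indistinguishable for every $\pi^*$.
\end{definition}

\subsection{Constrained Pseudorandom Codes (CPRCs)}

\begin{definition}\label{def:cprc}
A \emph{constrained PRC} with attribute length $\ell$, block length $n$, and radius $1/2-\eps$ has efficient algorithms $\Setup(1^\kappa)\to\msk$, $\Encode(\msk,z)\to c\in\zo^n$ for $z\in\zo^\ell$, $\Issue(\msk,f)\to\dk_f$, and a deterministic set-valued $\Decode(\dk_f,y)$. A constraint is any circuit $f(z,c)$ that outputs a string or $\bot$. The following must hold for efficient adversaries with oracles for $\Encode$ and $\Issue$.
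\begin{itemize}
\item \underline{Exactness.} Let $\cS$ contain the pairs $(z,c)$ from encoding queries. Only with negligible probability does the adversary find an issued key $\dk_f$ and a word $y$ with
\[
\Decode(\dk_f,y)\ne\{f(z,c):(z,c)\in\cS,\ c\sim y\}\setminus\{\bot\}.
\]
\item \underline{Constrained pseudorandomness.} At a time of its choice, the adversary selects $z^*$ and receives $c^*$, which is either $\Encode(\msk,z^*)$ or uniform. The experiment outputs the adversary's final bit if $f(z^*,c^*)=\bot$ for every $f$ ever issued, and outputs $0$ otherwise. Its acceptance probabilities in the two cases differ negligibly.
\item \underline{Privacy.} There is an efficient simulator that, for any $z^*$ fixed before setup, produces $c^*$ and answers all queries, while being told only $f(z^*,c^*)$ for each requested $f$. The result is indistinguishable from a real interaction that begins with $c^*\gets\Encode(\msk,z^*)$.
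\item \underline{Faithfulness.} Fix a polynomial-size predicate $\phi(z,c)$ before setup. Given $\msk$, let $X_z$ be its acceptance probability for $c\gets\Encode(\msk,z)$, and let $U_z$ be that for uniform $c$. If $z$ is the adversary's output, then $\E|X_z-U_z|=\negl(\kappa)$.
\end{itemize}
\end{definition}

Faithfulness is needed because codewords are not pseudorandom to an authorized detector. It prevents such a detector from finding a prompt in $\Pi$ on which randomness recovery fails.

\subsection{Construction}

We start from a public-key code whose decoder can be combined with any filter and then published. A \emph{filter} is a circuit $P$ that maps $m\in\zo^k$ either to $\bot$ or to a pair $(\rho,v)$ of encoding coins and a value. For an encoder $\Enc(m;\rho)\in\zo^n$ and a deterministic list decoder $\List_\td$, define
\[
D_P(y)=\{v:\ m\in\List_\td(y),\ P(m)=(\rho,v),\ \Enc(m;\rho)\sim y\}.
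\]
Define $D_P^*(y)$ in the same way, with $m$ ranging over all of $\zo^k$. Let $\Key(P)=\iO(D_P)$, where $D_P$ is padded to a fixed polynomial in $\kappa$, $n$, and $|P|$.

\begin{theorem}\label{thm:base}
Suppose Assumptions~\ref{ass:lpn} and~\ref{ass:io} hold, and fix a constant $\eps\in(0,1/2)$. There is a polynomial $n_0$ such that, for all polynomially bounded $k$ and $n\ge n_0(k,\kappa)$, there are efficient algorithms $\Gen(1^\kappa)\to(\pk,\td)$, $\Enc=\Enc_\pk$, and $\List_\td$ with the following properties. An efficient adversary that receives $\pk$ and adaptively queries $\Key$ on arbitrary filters
\begin{enumerate}[label=(\alph*)]
\item finds a queried $P$ and a word $y$ with $D_P(y)\ne D_P^*(y)$ only with negligible probability;
\item has negligible advantage in distinguishing $\Enc(m;\rho)$ from a uniform word, for an adaptively chosen $m$ and fresh uniform $\rho$.
\end{enumerate}
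\end{theorem}

To build a CPRC, set $\lambda=\ell+\kappa$ and give the obfuscator advantage at most $2^{-\lambda}$. We use a deterministic, strongly unforgeable signature scheme and puncturable pseudorandom functions $F_1,F_2$, where $F_1$ is injective with overwhelming probability (Appendix~\ref{app:defs}). Nonces come from the high-entropy distribution $W_\lambda$ of Lemma~\ref{lem:point}.

\begin{construction}[Constrained PRC]\label{con:cprc}\leavevmode
\begin{itemize}
\item[-] $\Setup$: sample $(\pk,\td)$, a signature key pair, $F_1$, and $F_2$. Together they form $\msk$.
\item[-] $\Encode(\msk,z)$:
\begin{enumerate}
\item Sample $r\gets W_\lambda$ and set $\mu=(z,r,\Sign(z,r))$.
\item Set $\alpha=F_1(\mu)$, $(\xi,\rho)=F_2(\alpha)$, and $m=(\alpha,\xi\oplus\mu)$.
\item Output $\Enc(m;\rho)$.
\end{enumerate}
\item[-] $\Issue(\msk,f)$: output $\Key(P_f)$, where $P_f$ acts on $m=(\alpha,\beta)$ as follows.
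\begin{enumerate}
\item Compute $(\xi,\rho)=F_2(\alpha)$ and $\mu=(z,r,\sigma)=\xi\oplus\beta$.
\item Output $\bot$ if $F_1(\mu)\ne\alpha$ or if $\sigma$ is not a valid signature on $(z,r)$.
\item Compute $v=f(z,\Enc(m;\rho))$. Output $\bot$ if $v=\bot$, and $(\rho,v)$ otherwise.
\end{enumerate}
\item[-] $\Decode(\dk_f,y)$: evaluate the circuit $\dk_f$ on $y$.
\end{itemize}
The message length $k=|m|=\poly(\ell,\kappa)$ does not depend on $n$. We pad $P_f$ and its variants in Lemma~\ref{lem:privacy} to a common size.
\end{construction}

\begin{theorem}\label{thm:cprc}
Under Assumptions~\ref{ass:lpn} and~\ref{ass:io}, for every constant $\eps\in(0,1/2)$ there is a polynomial $n_1$ such that Construction~\ref{con:cprc} is a constrained PRC with radius $1/2-\eps$, for all polynomially bounded $\ell$ and $n\ge n_1(\ell,\kappa)$.
\end{theorem}

For watermarking, take $\ell=L+\kappa$ and $\eps=\gamma-\delta$. A pseudorandom generator $\PRG$ supplies the model's coins after the first $n$.

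\begin{construction}[Watermarking]\label{con:wm}\leavevmode
\begin{itemize}
\item[-] $\Setup$: run $\CPRC.\Setup$.
\item[-] $\Generate(\msk,\pi)$: sample $s\gets\zo^\kappa$ and $c\gets\CPRC.\Encode(\msk,(\pi,s))$. Output $\Model(\pi;c\|\PRG(s))$.
\item[-] $\Issue(\msk,f)$: output $\CPRC.\Issue(\msk,\hat f)$. The constraint $\hat f((\pi,s),c)$ computes $\out=\Model(\pi;c\|\PRG(s))$. It returns $\out$ if $f(\pi,\out)=1$, and $\bot$ otherwise.
\item[-] $\Detect(\dk_f,y)$: output all $\out\in\CPRC.\Decode(\dk_f,\RR(y))$ such that $\dist(y,\out)\le\delta$.
\end{itemize}
\end{construction}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:lpn} and~\ref{ass:io} hold, and fix constants $0<\delta<\gamma\le1/2$. There is a polynomial $n_2$ such that the following holds for every model with $n\ge n_2(L,\kappa)$ and recovery margin $\gamma$ on $\Pi$. Construction~\ref{con:wm} supports all polynomial-size policies and satisfies $\delta$-exact detection on $\Pi$ (Definition~\ref{def:exact}), undetectability (Definition~\ref{def:undet}), and prompt privacy (Definition~\ref{def:priv}).
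\end{theorem}

All three theorems are proved in Appendix~\ref{app:proofs}.

\section{Limitations}\label{sec:limits}

\paragraph{Obfuscation.} Each key contains an obfuscated copy of the model, and we have not implemented the scheme. By exactness and privacy, a CPRC is a secret-key functional encryption scheme with unboundedly many keys. Sub-exponentially secure schemes of that kind imply iO~\cite{KNT18}, so a strong assumption is to be expected. We do not know whether it can be avoided if privacy is dropped.

\paragraph{Attack model.} We treat substitutions only, and an attacker who changes more than a $\delta$ fraction of the text removes the watermark. Like the code of~\cite{CG24}, ours can be distinguished from random in quasi-polynomial time. Privacy is proved for a prompt fixed before setup. The other guarantees are fully adaptive.

\paragraph{Prompt length.} We make no claim that the polynomial $n_2$ is optimal. However, some advance bound on prompt length is necessary, even for schemes that use the code of the model. Fix $\delta<1/4$ and let $a=\lfloor\delta n\rfloor$. Suppose that for every polynomial $S$ one can efficiently sample a circuit $H:\zo^{n-a}\to\zo^a$ such that, for every fixed circuit $D$ of size $S$, it is hard to find $u$ with $H(u)=D(u)$ given $H$. Such \emph{correlation-intractable} families follow from learning with errors when $a$ is a large enough polynomial~\cite{PS19}. Consider the model whose prompt is a circuit $H$ and whose output is $(u,H(u))$, where $u$ consists of its first $n-a$ coins. It has recovery margin $1/2-\delta>\delta$ on all prompts.

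\begin{proposition}
Under this hypothesis, no scheme for this model whose $\Setup$ and $\Issue$ are independent of the prompt length is both undetectable and $\delta$-exact on prompts of every polynomial length.
\end{proposition}
\begin{proof}
Sample $\msk$ and a key $\dk$ for $f\equiv1$. Let $D(u)$ be the last $a$ bits of the first element of $\Detect(\dk,(u,0^a))$, or $0^a$ if there is none. This circuit has a fixed polynomial size $S$. Sample $H$ for that size and run $(u,x)\gets\Generate(\msk,H)$. With overwhelming probability, $x=H(u)$ by undetectability against an adversary with no keys, and $x=D(u)$ by exact detection. Fixing $(\msk,\dk)$ by averaging contradicts the hypothesis.
\end{proof}

\appendix

\section{Definitions}\label{app:defs}

Assumption~\ref{ass:lpn} gives sub-exponentially secure one-way functions, and hence pseudorandom generators~\cite{HILL99} and the first two tools below.

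\subsection{Puncturable Pseudorandom Functions}
A pseudorandom function $F$ is \emph{puncturable} if, for every input $x$, one can derive a key $F\{x\}$ that evaluates $F$ at all other inputs, and $F(x)$ is indistinguishable from uniform given $F\{x\}$. Here $x$ is chosen independently of $F$. The Goldreich--Goldwasser--Micali construction has this property~\cite{BW13}. We choose its parameter so that both ordinary and punctured security hold with advantage at most $2^{-\lambda}$.

As in~\cite{SW14}, we obtain $F_1$ by adding a pairwise independent hash function to such an $F$, with output length $2|\mu|+\lambda$ for input length $|\mu|$. By union bounds, $F_1$ is injective except with probability $2^{-\lambda}$, and a uniform string lies in its image with probability at most $2^{-\lambda}$.

\subsection{Signatures}
A signature scheme is \emph{strongly unforgeable} if no efficient adversary with the verification key and a signing oracle finds a valid message--signature pair that the oracle did not produce, except with negligible probability. One-way functions give such a scheme with perfect correctness, fixed-length signatures, and deterministic stateless signing~\cite[Chapter~6]{Gol04}.

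\subsection{Polynomial Reconstruction}
Given at most $D$ distinct points of $\F_q^2$ and an agreement bound $A\ge2\sqrt{kD}$, the algorithm of~\cite{GS99} lists all polynomials of degree less than $k$ that pass through at least $A$ of the points. It runs in deterministic time $\poly(k,D,q)$. The points may share first coordinates.

\section{Theoretical Proofs}\label{app:proofs}

We first prove the lemma on hiding errors, and then Theorems~\ref{thm:base}, \ref{thm:cprc}, and~\ref{thm:main} in turn. Several steps use the following inequality for bounded random variables, obtained by expanding the square:
\begin{equation}\label{eq:second}
\E(X_0-X_1)^2\le\sum_{b\in\zo}\big|\E[X_0X_b]-\E[X_1X_b]\big|.
\end{equation}

\subsection{Obfuscation Hides One-Sided Errors}

\begin{lemma}\label{lem:point}
For every polynomial $\lambda\ge\kappa$, one can efficiently sample a string $w\in\zo^{5\lambda^2}$ together with a circuit $\Test$, and separately a circuit $\Null$ of the same size, with these properties. The distribution $W_\lambda$ of $w$ has min-entropy at least $\lambda$. Except with probability $2^{-\lambda}$, $\Test$ accepts exactly $w$ and $\Null$ accepts nothing. Efficient adversaries who are not given $w$ distinguish $\Test$ from $\Null$ with advantage at most $2^{-\lambda}$.
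\end{lemma}
\begin{proof}
Let $d=\lambda^2$, let $A\in\F_2^{4d\times d}$ and $s\in\F_2^d$ be uniform, let $e\gets\mathrm{Ber}(1/128)^{4d}$, and put $w=(s,e)$. Both circuits accept $(s',e')$ if $e'$ has weight at most $0.08d$ and $As'+e'=v$. In $\Test$ we take $v=As+e$, and in $\Null$ we take $v$ uniform. Indistinguishability is Assumption~\ref{ass:lpn}.

The weight of $e$ exceeds $0.08d$ with probability $2^{-\Omega(d)}$. At most $2^d$ vectors in $\F_2^{4d}$ have weight at most $0.16d$, since the binary entropy of $0.04$ is below $1/4$. So $A$ maps some nonzero vector to one of them with probability at most $2^{2d-4d}$. Outside these two events, $\Test$ accepts exactly $w$. The same count shows that $\Null$ accepts some input with probability at most $2^{-2d}$.
\end{proof}

For each $\kappa$, let $\cV$ be a set of circuits $V(\tau,y)$ that output sets, where $y\in\zo^n$ and the \emph{tape} $\tau$ has polynomial length. Suppose that each $V$ comes with a function $V^*$ such that $V(\tau,y)\subseteq V^*(y)$ for all $\tau$ and $y$. Call a distribution $\cT$ on tapes \emph{reliable} if, for every $y$,
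\[
\Pr_{\tau\gets\cT}\big[V(\tau,y)=V^*(y)\text{ for all }V\in\cV\big]\ge 15/16.
\]
It need not be efficiently samplable. Let $B=5\kappa^2$. The oracle $\cO_\cT$ samples $\tau_1,\dots,\tau_B\gets\cT$ once. It answers each query $V\in\cV$ with an obfuscation of $y\mapsto\bigcup_iV(\tau_i,y)$, padded to a sufficiently large fixed polynomial in $\kappa$, $n$, and $|V|$.

The number $B$ does not depend on $n$. There are thus too few tapes for a union bound over $y$, and the circuit may err on many inputs.

\begin{lemma}\label{lem:hide}
Let $\cT$ and $\cT'$ be reliable.
\begin{enumerate}[label=(\alph*)]
\item An efficient adversary with access to $\cO_\cT$ finds an input on which the answer to a query $V$ differs from $V^*$ only with negligible probability.
\item The oracles $\cO_\cT$ and $\cO_{\cT'}$ are computationally indistinguishable.
\end{enumerate}
\end{lemma}
\begin{proof}
We select the tapes from a large table using a secret $w$, in such a way that any error places $w$ in a short, efficiently computable list.

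\emph{The table.} Let $M$ be the least power of two with $M\ge128(n+\kappa)$. Sample $T_{i,u}\gets\cT$ independently for $i\in[B]$ and $u\in[M]$. Say that a tape $\tau$ \emph{fails} at $y$ if $V(\tau,y)\ne V^*(y)$ for some $V\in\cV$. By Hoeffding's inequality, except with probability $B2^ne^{-M/128}=\negl(\kappa)$,
\begin{equation}\label{eq:table}
\text{for all $y$ and $i$, at most $M/8$ tapes in row $i$ fail at $y$.}
\end{equation}

\emph{The selection rule.} Let $K=BM+\kappa$. Independently for each $i\in[B]$, sample a $K$-wise independent function $h_i:\zo^i\to[M]$ of polynomial description size. For $E_1,\dots,E_B\subseteq[M]$, define
\[
J_i=\{x\in\zo^i:h_j(x_{[1:j]})\in E_j\text{ for all }j\le i\}.
\]
We claim that, except with negligible probability,
\begin{equation}\label{eq:lists}
\text{for all $E_1,\dots,E_B$ of size at most $M/8$ and all $i$, we have $|J_i|\le K$.}
\end{equation}
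Fix the sets and condition on $h_1,\dots,h_{i-1}$ with $|J_{i-1}|\le K$. There are at most $2K$ candidates for $J_i$. The probability that some $K$ of them all hash into $E_i$ is at most $4^K8^{-K}$. A union bound over $i$ and the sets gives $B2^{BM}2^{-K}=B2^{-\kappa}$, which proves the claim.

Sample $(w,\Test)$ from Lemma~\ref{lem:point} with parameter $\kappa$, so that $|w|=B$, and set $\tau_i=T_{i,h_i(w_{[1:i]})}$. The table is independent of $(h,w)$, so these tapes are independent samples from $\cT$, as $\cO_\cT$ requires. From now on, fix $(T,h)$ satisfying \eqref{eq:table} and \eqref{eq:lists}. The reductions receive them as advice.

\emph{An equivalent circuit.} For a predicate $\mathsf X$ on $\zo^B$, let $C_V[\mathsf X]$ act on $y$ as follows.
\begin{enumerate}
\item Compute $A=\bigcup_{i,u}V(T_{i,u},y)$ and $E_i=\{u:V(T_{i,u},y)\ne A\}$ for each $i$.
\item Compute $J_1,\dots,J_B$ in order, by extending prefixes.
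\item If $\mathsf X$ accepts some $x\in J_B$, output $\bigcup_iV(T_{i,h_i(x_{[1:i]})},y)$ for the first such $x$. Otherwise output $A$.
\end{enumerate}
By \eqref{eq:table}, $A=V^*(y)$ and $|E_i|\le M/8$. By \eqref{eq:lists}, the circuit has polynomial size, and this size determines the padding.

Suppose that $\Test$ accepts exactly $w$. If $w\in J_B$, then $C_V[\Test]$ outputs $\bigcup_iV(\tau_i,y)$. If $w\notin J_B$, then some $V(\tau_i,y)$ equals $A$, so this union equals $A$, which is again the output. Hence $C_V[\Test]$ agrees with the real circuit on every input.

\emph{The hybrids.} By iO, applied once per query, we may answer all queries with $\iO(C_V[\Test])$. The experiment now uses $w$ only through $\Test$. By Lemma~\ref{lem:point}, we may therefore answer with $\iO(C_V[\Null])$ instead. Except with negligible probability, these last circuits compute $V^*$ everywhere.

The event in (a) can be tested efficiently using $T$, and it has negligible probability in the last experiment. This proves (a). For (b), apply the same steps to $\cT'$. The two final experiments obfuscate equivalent circuits of equal size, so iO applies once more.
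\end{proof}

\subsection{The Base Code: Proof of Theorem~\ref{thm:base}}

\paragraph{Parameters.} Fix a dyadic constant $\eta\in(0,\eps/16]$ and set
\[
t=2\lceil\log\kappa\rceil,\qquad\theta=\eps^t,\qquad R_0=\lceil\kappa/\theta^2\rceil,\qquad R=BR_0.
\]
Let $q$ be the least power of two with $q\ge512k/(\eps^2\theta)$, and let $n_0=q(4(R+1)t)^2$. Since $1/\theta=\poly(\kappa)$, this is bounded by a polynomial in $k$ and $\kappa$. For polynomially bounded $n\ge n_0$, set
\[
N=\lfloor n/q\rfloor\ge(4(R+1)t)^2,\qquad d=\lfloor(t\log N)/16\rfloor=\Theta(\log^2\kappa).
\]

A \emph{check} is a tuple $h=(i_1,\dots,i_t)\in[N]^t$. Its \emph{vector} is the sum in $\F_2^N$ of the corresponding unit vectors, and $\chi_h(y)=(-1)^{y_{i_1}+\dots+y_{i_t}}$. It is a check \emph{of} $G\in\F_2^{N\times d}$ if rows $i_1,\dots,i_t$ of $G$ sum to zero. Let $\cH_G$ be the uniform distribution on checks of $G$, and put $Z_G=\sum_s\corr(0,Gs)^t$. Since $t$ is even, $Z_G\ge1$. The indicator that $h$ is a check of $G$ equals $2^{-d}\sum_s\chi_h(Gs)$. Therefore
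\begin{equation}\label{eq:bias}
\Pr_{h\gets[N]^t}[h\text{ is a check of }G]=2^{-d}Z_G,\qquad
\E_{h\gets\cH_G}\chi_h(y)=\frac1{Z_G}\sum_{s\in\F_2^d}\corr(y,Gs)^t.
\end{equation}

\paragraph{Algorithms.} A word has $q$ blocks of length $N$, indexed by $j\in\F_q$, followed by fewer than $q$ extra bits.
\begin{itemize}
\item[-] $\Gen$: for each $j$, sample $R$ uniform checks, and then a uniform matrix $G_j$ having all of them as checks. Sample uniform shifts $o_a\in\F_2^N$ for $a\in\F_q$. The matrices and shifts form $\pk$. Split the checks into $B$ tapes, each holding $R_0$ checks per block, and set $\td=(\tau_1,\dots,\tau_B)$.
\item[-] $\Enc(m;\rho)$: read the bits of $m$ as the coefficients of a polynomial over $\F_q$. Use $\rho$ to sample uniform $s_j\in\F_2^d$, noise $e\gets\mathrm{Ber}(\eta)^{qN}$, and uniform extra bits. Reset $e$ to zero if its weight exceeds $2\eta qN$. Block $j$ is $G_js_j+o_{m(j)}+e_j$.
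\item[-] $\List(\tau,y)$: keep each pair $(j,a)$ for which the average of $\chi_h(y_j+o_a)$, over the checks $h$ that $\tau$ holds for block $j$, is at least $3\theta/8$. Skip any block whose part of the tape is marked blank. If more than $D=8q/\theta$ pairs are kept, return $\emptyset$. Otherwise return all $m$ whose polynomial passes through at least $\eps q/4$ kept pairs.
\end{itemize}
The last step is efficient because $(\eps q/4)^2\ge4kD$. Set $\List_\td(y)=\bigcup_i\List(\tau_i,y)$.

\begin{lemma}\label{lem:resample}
The output of $\Gen$ has negligible statistical distance from the following distribution: $\pk$ is uniform, and the checks for block $j$ are independent samples from $\cH_{G_j}$.
\end{lemma}
\begin{proof}
It suffices to consider one block. Take a matrix $G$ and $R$ checks of $G$ whose vectors are linearly independent. Under $\Gen$, this outcome has probability $N^{-tR}2^{-d(N-R)}$. By \eqref{eq:bias}, its probability under the second distribution is $2^{-dN}(N^t2^{-d}Z_G)^{-R}$, which is no larger. So the distance is at most the probability of a linear dependence under the second distribution.

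Condition on $G$ and on the preceding checks, which involve a set $U$ of at most $Rt$ indices. If the vector of the next check lies in their span, each of its indices outside $U$ occurs an even number of times. At least $t/2$ of its entries then lie in $U$ or repeat an earlier entry. For a uniform tuple, this has probability at most $2^t((R+1)t/N)^{t/2}\le N^{-t/4}$. By \eqref{eq:bias}, passing to $\cH_G$ multiplies probabilities by at most $2^d$. The total is at most $R2^dN^{-t/4}=\negl(\kappa)$.
\end{proof}

Call $\pk$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{a\in\F_q}\sum_{s\in\F_2^d}\corr(x,G_js+o_a)^t\le2\qquad\text{for all $j$ and all $x\in\F_2^N$.}
\end{equation}

\begin{lemma}\label{lem:good}
A uniform $\pk$ is good with overwhelming probability.
\end{lemma}
\begin{proof}
For $(a,s)\ne(a',s')$, the sum of $G_js+o_a$ and $G_js'+o_{a'}$ is uniform. By Hoeffding's inequality, all such pairs have correlation at most $N^{-1/4}$ in absolute value, except with probability $2q(q2^d)^2e^{-\sqrt N/2}=\negl(\kappa)$. Assume this holds.

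Map a word $x$ to the real unit vector $\hat x=(N^{-1/2}((-1)^{x_i})_{i\le N})^{\otimes t/2}$, so that $\langle\hat x,\hat y\rangle=\corr(x,y)^{t/2}$. Fix $j$. The Gram matrix of the images of the $q2^d$ words $G_js+o_a$ has unit diagonal, and its other entries are at most $N^{-t/8}$ in absolute value. Its largest eigenvalue is thus at most $1+q2^dN^{-t/8}\le2$. The left side of \eqref{eq:good} is the sum of the squared inner products of $\hat x$ with these images, so it is at most that eigenvalue.
\end{proof}

Let $\cT_\pk$ be the distribution of a tape that holds $R_0$ independent samples from $\cH_{G_j}$ for each $j$. Let $\cT_\pk^{-j}$ be the same distribution with block $j$ blank.

\begin{lemma}\label{lem:reliable}
Fix a good $\pk$ and a word $y$. Draw $\tau$ from $\cT_\pk$ or from any $\cT_\pk^{-j}$. With probability at least $15/16$, $\List(\tau,y)$ contains every $m$ such that $\Enc(m;\rho)\sim y$ for some $\rho$.
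\end{lemma}
\begin{proof}
Let $\Phi_{j,a}=\E_{h\gets\cH_{G_j}}\chi_h(y_j+o_a)$. By \eqref{eq:bias} and \eqref{eq:good}, $\Phi_{j,a}\ge0$ and $\sum_a\Phi_{j,a}\le2$. Taking $x=o_0$ in \eqref{eq:good} also gives $Z_{G_j}\le2$.

Except with probability $2q^2e^{-R_0\theta^2/128}\le1/16$, every average computed by $\List$ is within $\theta/8$ of its mean. Assume so. Each kept pair has $\Phi_{j,a}\ge\theta/4$, so at most $8q/\theta$ pairs are kept.

Suppose $\Enc(m;\rho)\sim y$. Removing the extra bits and the noise shows that the average over $j$ of $\corr(y_j,G_js_j+o_{m(j)})$ is at least $2\eps-1/N-4\eta\ge3\eps/2$. Hence this correlation is at least $\eps$ in at least $\eps q/2$ blocks. In each of them, \eqref{eq:bias} gives $\Phi_{j,m(j)}\ge\theta/2$, so $(j,m(j))$ is kept unless the block is blank. This leaves at least $\eps q/2-1\ge\eps q/4$ kept pairs on the polynomial of $m$.
\end{proof}

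\begin{proof}[Proof of Theorem~\ref{thm:base}]
By Lemma~\ref{lem:resample}, we may take $\pk$ uniform and the tapes independent from $\cT_\pk$. Define $V_P(\tau,y)$ like $D_P(y)$, with $\List(\tau,y)$ in place of $\List_\td(y)$, and let $V_P^*=D_P^*$. Then $V_P(\tau,y)\subseteq V_P^*(y)$ always, and $D_P=\bigcup_iV_P(\tau_i,\cdot)$. So $\Key$ is the oracle $\cO_{\cT_\pk}$.

For good $\pk$, Lemma~\ref{lem:reliable} says that $\cT_\pk$ and all $\cT_\pk^{-j}$ are reliable. Lemma~\ref{lem:hide} applies to every sequence of good keys and indices $j$, so its negligible bounds hold uniformly over them. Part (a) now follows from Lemmas~\ref{lem:good} and~\ref{lem:hide}(a).

For (b), ignore the resetting of $e$, which has negligible probability. Number the blocks from $1$ to $q$. We compare the following acceptance probabilities.
\begin{itemize}
\item In $p_j$, the first $j$ blocks of the challenge are replaced by uniform bits. Thus $p_0$ and $p_q$ are the two cases of (b).
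\item In $p'_j$ and $p''_j$, the challenges are those of $p_{j-1}$ and $p_j$, respectively, but key queries are answered by $\cO_{\cT_\pk^{-j}}$. The challenges can be sampled from $\pk$ alone. So $|p_{j-1}-p'_j|$ and $|p''_j-p_j|$ are negligible by Lemmas~\ref{lem:good} and~\ref{lem:hide}(b).
\item To compare $p'_j$ with $p''_j$, take an LPN instance $(G_j,v)$. Sample the shifts, the other matrices, and their checks as in $\Gen$. By Lemma~\ref{lem:resample}, this is statistically close to the required distribution. No check of $G_j$ is needed. When the adversary chooses $m$, use $v+o_{m(j)}$ as block $j$ and sample the other blocks directly. Assumption~\ref{ass:lpn} gives $|p'_j-p''_j|=\negl(\kappa)$.
\end{itemize}
Summing over the polynomially many blocks proves (b).
\end{proof}

\subsection{The Constrained Code: Proof of Theorem~\ref{thm:cprc}}

The next four lemmas establish the four properties in Definition~\ref{def:cprc}. An adversary in Theorem~\ref{thm:base} can sample $F_1$, $F_2$, and the signature keys itself. It can therefore simulate both oracles of Construction~\ref{con:cprc}.

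\begin{lemma}
Construction~\ref{con:cprc} satisfies exactness.
\end{lemma}
\begin{proof}
By correctness of $\iO$, decoding returns $D_{P_f}(y)$. Suppose an encoding query on $z$ produced $c=\Enc(m;\rho)$, with $c\sim y$ and $f(z,c)\ne\bot$. Then $P_f(m)=(\rho,f(z,c))$, so $f(z,c)\in D^*_{P_f}(y)$. By Theorem~\ref{thm:base}(a), no such value is missing, except with negligible probability.

Conversely, each returned value comes from some $m\in\List_\td(y)$ that $P_f$ accepts. This $m$ yields a validly signed $\mu$, and $\mu$ determines both $m$ and $\rho$ because $\alpha=F_1(\mu)$. If an encoding query used $\mu$, the value is $f(z,c)$ for that query, and $c\sim y$. Otherwise $\mu$ is a strong forgery. A reduction that holds all keys except the signing key can run the game with a signing oracle and extract this $\mu$. Hence the second case has negligible probability.
\end{proof}

Our privacy simulator runs $\Setup$, samples uniform $m^*$ and $\rho^*$, and outputs $c^*=\Enc(m^*;\rho^*)$. It answers encoding queries honestly. On a key query $f$, it learns $v^*=f(z^*,c^*)$. If $v^*=\bot$, it returns the honest key $\Key(P_f)$. Otherwise it returns $\Key(P_f^+)$, where $P_f^+$ outputs $(\rho^*,v^*)$ on $m^*$ and agrees with $P_f$ elsewhere.

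\begin{lemma}\label{lem:privacy}
With this simulator, Construction~\ref{con:cprc} satisfies privacy with advantage at most $\poly(\kappa)2^{-\lambda}$, uniformly over $z^*$.
\end{lemma}
\begin{proof}
Equivalent filters $P$ give equivalent circuits $D_P$. So replacing a filter with an equivalent one of the same size costs at most $2^{-\lambda}$ per key. Stars denote the values used to encode $z^*$. In every experiment, $m^*=(\alpha^*,\xi^*\oplus\mu^*)$, $c^*=\Enc(m^*;\rho^*)$, and $v^*=f(z^*,c^*)$. Let $p_0$ be the real acceptance probability. Each step below changes it by at most $\poly(\kappa)2^{-\lambda}$.
\begin{itemize}
\item In $p_1$, each $P_f$ is replaced by the following filter on $m=(\alpha,\beta)$.
\begin{enumerate}[label=(\roman*)]
\item If $m=m^*$, output $(\rho^*,v^*)$, or $\bot$ if $v^*=\bot$.
\item If $\alpha=\alpha^*$, output $\bot$.
\item Compute $\rho$ and $\mu$ using $F_2\{\alpha^*\}$. If $\mu=\mu^*$, output $\bot$.
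\item Continue as in $P_f$, using $F_1\{\mu^*\}$.
\end{enumerate}
Assume that $F_1$ is injective. An input rejected in (ii) has $\mu\ne\mu^*$, so $F_1(\mu)\ne\alpha^*=\alpha$. An input rejected in (iii) has $F_1(\mu)=\alpha^*\ne\alpha$. In both cases $P_f$ also rejects, so the filters are equivalent.

\item In $p_2$, the value $\alpha^*$ is uniform. This follows from punctured security of $F_1$ at $\mu^*$, which is independent of $F_1$. The reduction can answer encoding queries unless one of them repeats the nonce $r^*$, and each does so with probability at most $2^{-\lambda}$. From now on, $\alpha^*$ lies outside the image of $F_1$ except with probability $2^{-\lambda}$.

\item In $p_3$, the pair $(\xi^*,\rho^*)$ is uniform. This follows from punctured security of $F_2$ at $\alpha^*$, since encoding queries evaluate $F_2$ only on the image of $F_1$. Now $(m^*,\rho^*)$ is uniform and independent of $(\msk,\mu^*)$, so we may sample it directly. The nonce $r^*$ then occurs only in the comparison in (iii).

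\item In $p_4$, we restore the unpunctured keys and delete (ii). We sample $\Test$ together with $r^*$, as in Lemma~\ref{lem:point}, and replace the comparison $\mu=\mu^*$ by
\[
z=z^*\quad\text{and}\quad\Test(r)=1\quad\text{and}\quad\sigma=\Sign(z,r).
\]
Inputs formerly rejected in (ii) are still rejected, because $\alpha^*$ is outside the image of $F_1$. The two comparisons agree when $\Test$ accepts exactly $r^*$, because signing is deterministic. So the filters are equivalent.

\item In $p_5$, we replace $\Test$ by $\Null$. Lemma~\ref{lem:point} applies because $r^*$ occurs nowhere else.

\item In $p_6$, we delete the comparison, which never holds when $\Null$ accepts nothing. If $v^*=\bot$, we also delete (i). This is harmless because $\alpha^*$ is outside the image of $F_1$, so $P_f(m^*)=\bot$.
\end{itemize}
The last experiment is the simulation. The reductions take $z^*$ as advice, so the bound is uniform over $z^*$.
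\end{proof}

The next proof guesses the attribute. The resulting loss of $2^\ell$ falls only on Lemma~\ref{lem:privacy}, and never on the base code, whose security is only quasi-polynomial.

\begin{lemma}
Construction~\ref{con:cprc} satisfies constrained pseudorandomness.
\end{lemma}
\begin{proof}
Fix an adversary $\adv$. Let $p_0$, $p_1$, and $p_2$ be the probabilities that the experiment outputs $1$ when the oracles are honest and $c^*$ is, respectively, a real encoding, $\Enc(m^*;\rho^*)$ for uniform $m^*$ and $\rho^*$, or a uniform word.

For each $z\in\zo^\ell$, define a privacy adversary $\mathcal B_z$ for the attribute $z$. It receives $c^*$, runs $\adv$, and hands over $c^*$ at the challenge query. It stops with output $0$ if $\adv$ selects a challenge attribute other than $z$, or requests a key with $f(z,c^*)\ne\bot$. Otherwise it outputs the bit of $\adv$.

The real acceptance probabilities of the $\mathcal B_z$ sum to $p_0$. The simulator returns honest keys on all queries that $\mathcal B_z$ forwards, so the simulated acceptance probabilities sum to $p_1$. By Lemma~\ref{lem:privacy}, $|p_0-p_1|\le\poly(\kappa)2^{\ell-\lambda}=\negl(\kappa)$. The condition on issued keys is efficiently testable from $(z^*,c^*)$, so Theorem~\ref{thm:base}(b) gives $|p_1-p_2|=\negl(\kappa)$.
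\end{proof}

\begin{lemma}
Construction~\ref{con:cprc} satisfies faithfulness.
\end{lemma}
\begin{proof}
Given $\pk$, let $Y_z$ be the probability that $\phi(z,\Enc(m;\rho))=1$ for uniform $m$ and $\rho$.

First fix $z$. Each of $\E[X_z^2]$, $\E[X_zY_z]$, and $\E[Y_z^2]$ is the probability that two words, sampled independently given $\msk$, both pass $\phi(z,\cdot)$. No decoding key appears in these experiments. Replace $F_1$ and $F_2$ by random functions. Unless two nonces or two values of $\alpha$ collide, the pairs $(m,\rho)$ are then independent and uniform. So the three expectations differ by $O(2^{-\lambda})$, uniformly over $z$. By \eqref{eq:second},
\[
\E\max_z(X_z-Y_z)^2\le\sum_z\E(X_z-Y_z)^2=O(2^{\ell-\lambda})=\negl(\kappa).
\]

Now let $z$ be the adversary's output. Consider a distinguisher for Theorem~\ref{thm:base}(b) that runs the adversary and then requests a challenge $c$ for a uniform $m$. It samples a second word $c'$ itself, and accepts if $\phi(z,c)=\phi(z,c')=1$. If $c'$ is an encoding of a uniform message with uniform coins, its advantage is $|\E[Y_z^2]-\E[U_zY_z]|$. If $c'$ is uniform, its advantage is $|\E[Y_zU_z]-\E[U_z^2]|$. Both are negligible, so \eqref{eq:second} gives $\E(Y_z-U_z)^2=\negl(\kappa)$. The triangle and Cauchy--Schwarz inequalities finish the proof.
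\end{proof}

\subsection{The Watermark: Proof of Theorem~\ref{thm:main}}

Take $n_2(L,\kappa)=n_1(L+\kappa,\kappa)$, with $\eps=\gamma-\delta$.

\begin{lemma}
Construction~\ref{con:wm} satisfies $\delta$-exact detection on $\Pi$.
\end{lemma}
\begin{proof}
By exactness of the CPRC, with overwhelming probability $\Detect(\dk_f,y)$ consists of the outputs of those generations that satisfy $f(\pi,\out)=1$, $\dist(y,\out)\le\delta$, and $c\sim\RR(y)$. This gives the inclusion in $I(\cS)$.

For the other inclusion, let $\phi((\pi,s),c)=1$ mean that
\[
\dist\big(\RR(\Model(\pi;c\|\PRG(s))),c\big)>1/2-\gamma.
\]
Consider the $i$-th generation query, with attribute $z=(\pi,s)$. The seed $s$ is fresh, so the probability that $\pi\in\Pi$ and $\phi(z,c)=1$ is at most
\[
\E|X_z-U_z|+\max_{\pi\in\Pi}\E_s\,U_{(\pi,s)}.
\]
The first term is negligible by faithfulness. The second is negligible by security of $\PRG$ and Definition~\ref{def:model}. So with overwhelming probability, $\phi=0$ for every generation with $\pi\in\Pi$. For such a generation, $\dist(y,\out)\le\delta$ implies
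\[
\dist(\RR(y),c)\le\delta+1/2-\gamma=1/2-\eps,
\]
because $\RR$ does not increase distances. Thus every element of $I(\cS_\Pi)$ is returned.
\end{proof}

\begin{lemma}
Construction~\ref{con:wm} satisfies undetectability.
\end{lemma}
\begin{proof}
First consider a \emph{basic game} with one challenge, which is always shown to the adversary. The game outputs $0$ if any policy ever issued covers the challenge, and outputs the adversary's bit otherwise. A policy $f$ fails to cover the challenge exactly when $\hat f((\pi,s),c)=\bot$. So constrained pseudorandomness lets us replace $c$ by a uniform word. The seed $s$ is then used only through $\PRG(s)$, which we replace by uniform bits. Hence every efficient adversary has negligible advantage in the basic game.

In Definition~\ref{def:undet}, a hybrid argument reduces to one challenge query. The reduction answers the others using $\Generate$ or $\Model$, and applies their withholding and refusal rules itself. Condition on the entire state, including $\msk$ and the prompt, when the remaining query is made. Let $X_b$ be the conditional probability that its answer is not $\bot$ in experiment $b$. Let $A$ be the conditional probability that the adversary accepts after receiving $\bot$. This does not depend on $b$, because a withheld sample is never used again. The acceptance probability in experiment $b$ is
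\[
p_b=\Pr[\text{the answer is not $\bot$ and the adversary accepts}]+\E[(1-X_b)A].
\]
\begin{itemize}
\item The first term is an acceptance probability in the basic game, for an adversary that applies the refusal rule itself. It therefore changes negligibly with $b$.
\item The second term changes by at most $(\E(X_0-X_1)^2)^{1/2}$. For $b'\in\zo$, consider a basic-game adversary that runs up to the challenge and requests no further keys. It draws another output for the same prompt, from $\Generate$ if $b'=0$ and from $\Model$ if $b'=1$. It accepts if no issued policy covers that output. Its advantage is $|\E[X_0X_{b'}]-\E[X_1X_{b'}]|$, so \eqref{eq:second} gives $\E(X_0-X_1)^2=\negl(\kappa)$.
\end{itemize}
We conclude that $|p_0-p_1|=\negl(\kappa)$.
\end{proof}

\begin{lemma}
Construction~\ref{con:wm} satisfies prompt privacy.
\end{lemma}
\begin{proof}
Sample the seed $s^*$ before setup, and apply privacy of the CPRC to $z^*=(\pi^*,s^*)$. Its simulator needs only the values $\hat f(z^*,c^*)$, and these are determined by $\out^*$ and $f(\pi^*,\out^*)$. In the simulated experiment, $s^*$ is used only through $\PRG(s^*)$ in computing $\out^*$. Replacing that string by uniform bits gives the ideal experiment of Definition~\ref{def:priv}.
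\end{proof}

\end{document}
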